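# Sparse firing with a continuously varying size exponent in FitzHugh–Nagumo ensembles subjected to multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many neurons fire in a stationary ensemble of $N$ globally coupled FitzHugh–Nagumo (FN) neurons with no external input, linear multiplicative noise, and additive noise of strength $\beta\in[0,1]$. Let $\kappa$ be the positive zero of the moment Lyapunov exponent of one neuron. For $\kappa<1$, large ensembles are proved to have stationary states other than rest, with mean-square voltage at least $(\beta+N^{-1/(2-\kappa)})^\kappa$ up to logarithmic factors. A matching upper bound is proved for an odd cubic nonlinearity under a weak-coupling condition. For $\beta=0$, the mean number of neurons above a small fixed threshold is then $N^\theta$ up to logarithmic factors, where $\theta=2(1-\kappa)/(2-\kappa)$. The condition is verified for small coupling in two regimes: near the onset $\kappa=1$, and for fast subthreshold oscillations, where $\theta$ takes every value in $(0,1/2)$.

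## 1. INTRODUCTION

Noisy FN ensembles are commonly studied through their $N=\infty$ limit [1,2]. To treat finite $N$, Hasegawa [3] used the augmented moment method (AMM), a closed set of eight equations for the means and the local and global fluctuations. He computed bifurcation diagrams for additive and multiplicative noises, and stressed that the effective strength of multiplicative noise does not obey the usual $1/\sqrt N$ rule.

Without input and additive noise, the noise of that model vanishes at the rest state. Suppose it is too weak to keep a neuron firing unaided. Can the neurons keep one another firing, and how does the number that fire grow with $N$?

One expects this number to be zero or proportional to $N$, except at a critical point. A heuristic count suggests a third possibility.

1. An input of small size $H$ keeps a fraction $H^\kappa$ of the neurons firing, as in noisy on-off intermittency [4,5].
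2. If the nonlinearity is odd, $n$ firing neurons have random signs and produce an input $H\sim\sqrt n/N$.
3. The balance $n=NH^\kappa$ gives $H\sim N^{-1/(2-\kappa)}$ and $n\sim N^{2(1-\kappa)/(2-\kappa)}$.

For $\kappa<1$, the number of firing neurons would diverge while their fraction vanishes. To our knowledge, this regime has not been described before.

This paper has two aims: (i) to prove the corresponding lower bound on the activity for any cubic and any positive coupling, and (ii) to prove the full law for an odd cubic and weak coupling. Both results hold up to logarithmic factors and concern the nonlinear stochastic equations, with no closure. Section 2 describes the model. The theorems are stated and proved in Sec. 3, with three lemmas deferred to the Appendices. Section 4 compares them with earlier work, and Sec. 5 concludes.

## 2. FN ENSEMBLES WITHOUT INPUT

### 2.1 Description of the model

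We take the model of Ref. [3] with $G(x)=x$ and zero input:

$$\mathrm dx_i=[F(x_i)-Jx_i-cy_i+h_i]\,\mathrm dt+\alpha x_i\circ \mathrm dW_i+\beta\,\mathrm dB_i,\tag{1}$$

$$\mathrm dy_i=(bx_i-dy_i)\,\mathrm dt,\qquad h_i=\frac J{N-1}\sum_{j\ne i}x_j .\tag{2}$$

Here $F(x)=a_3x^3+a_2x^2+a_1x$, and $W_i,B_i$ are independent Wiener processes. We assume $a_1,a_3<0$, $\,b,c,d,\alpha,J>0$ and $0\le\beta\le1$. Rescaling $y$ replaces both $b$ and $c$ by $\omega=\sqrt{bc}$, and we do so from now on. The generator is denoted by $\mathcal L$, and

$$z_i=(x_i,y_i),\quad \mathbf z=(z_1,\dots,z_N),\quad X=\frac1N\sum_i x_i,\quad \nu=\frac{|\mathbf z|^2}N,\quad\sigma=\frac{|\mathbf z|}N .$$

An *active state* is a stationary law that is invariant under permutations and, if $\beta=0$, has no atom at $\mathbf z=0$. If $a_2=0$, we also require invariance under $\mathbf z\to-\mathbf z$. Any stationary law can be given these symmetries by averaging. With $\langle\cdot\rangle$ denoting expectation, put

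$$\gamma=\langle x_1^2\rangle,\qquad\rho=\langle X^2\rangle,\qquad S=\frac{N\rho/\gamma-1}{N-1}.\tag{3}$$

For $a_2=0$ these are the fluctuations $\gamma_{1,1}$, $\rho_{1,1}$ and the synchronization ratio of Ref. [3].

Below, $c$ and $C$ are positive constants independent of $N$, $\beta$ and the state, and $N$ is large. We write $A\asymp B$ for $cB\le A\le CB$, and **$A\lesssim B$ for $A\le(\ln N)^CB$**.

### 2.2 The free neuron

The *free neuron* obeys Eqs. (1) and (2) with $h_i=\beta=0$. It keeps the leak $-Jx$, where we also allow $J=0$. Its semigroup is $P_t$ and its generator is $L=L_0+f(x)\partial_x$, with $f(x)=a_2x^2+a_3x^3$ and

$$L_0=(ax-\omega y)\partial_x+(\omega x-dy)\partial_y+\tfrac12\alpha^2x^2\partial_x^2,\qquad a=a_1-J+\tfrac12\alpha^2 .\tag{4}$$

With constants independent of $\omega$, we have

$$L|z|^2\le\min(C|z|^2,\;C-2d|z|^2),\qquad P_t|z|^4\le|z|^4+C.\tag{5}$$

Since $F'$ is bounded above, the tangent flow has $L^2$ norm at most $e^{Ct}$, again uniformly in $\omega$. Also, $P_t$ preserves the class $\mathcal C$ of smooth functions whose derivatives grow at most polynomially [6].

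Started at $z\ne0$, the free neuron never reaches $0$, and *its law at time 1 has full support*, also when $f=0$. By the support theorem [7], it suffices to show that $\dot x=u(t)x-\omega y$, $\dot y=\omega x-dy$ is approximately controllable. A large control $u$ quickly multiplies $x$ by any positive factor. A large $x$ quickly moves $y$ any distance in the direction $\operatorname{sgn}x$. A very small $x$ quickly takes the sign of $-y$. These moves approach any target in arbitrarily short time.

The angular noise of $L_0$ vanishes only on the axes, where the angular drift is $\omega\ne0$. The angular motion thus satisfies Hörmander's condition. Under this condition the following is known [8,9]. For the linear process, the moment Lyapunov exponent $\Lambda(p)=\lim t^{-1}\ln\langle|z(t)|^p\rangle$ is convex, analytic and independent of $z(0)\ne0$. Moreover,

$$L_0V_p=\Lambda(p)V_p\tag{6}$$

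for a function $V_p$ that is positive, smooth and homogeneous of degree $p$ on $\mathbb R^2\setminus\{0\}$. On the unit circle, the normalized $V_p$ depends continuously on $p$. By Hörmander's a priori estimates it is therefore bounded in $C^2$ for $p$ in compact sets. We may take $V_2$ to be a quadratic form, because the linear semigroup preserves nonnegative forms. The Markov property gives

$$\min_{|z(0)|=1}\langle|z(t)|^p\rangle\le e^{t\Lambda(p)}\le\max_{|z(0)|=1}\langle|z(t)|^p\rangle .\tag{7}$$

Together with Eq. (6), this shows that $\Lambda(p)$ is continuous in the parameters.

On homogeneous polynomials of large degree $p$, the trace of $L_0$ is positive, so $\Lambda(p)>0$. Hence $\Lambda$ has at most one positive zero, which we call $\kappa$. When it exists, $\Lambda<0$ on $(0,\kappa)$ and $\Lambda'(\kappa)>0$. Note that $\kappa$ does not depend on $N$, $\beta$, $a_2$ or $a_3$.

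### 2.3 Properties of stationary states

We have $2x_ih_i\le Cx_i^2+d\nu$. For increasing convex $\Phi$, Chebyshev's sum inequality gives $\sum_i\Phi'(|z_i|^2)\nu\le\sum_i\Phi'(|z_i|^2)|z_i|^2$. Therefore

$$\mathcal L\sum_i\Phi(|z_i|^2)\le\sum_i\Big[(a_3x_i^4+Cx_i^2+1-d|z_i|^2)\,\Phi'+2(\alpha^2x_i^4+x_i^2)\,\Phi''\Big].$$

For small $\eta>0$, the sum $\mathcal E=\sum_ie^{\eta|z_i|^2}$ thus satisfies

$$\mathcal L\mathcal E\le CN-\mathcal E,\tag{8}$$

so stationary laws exist. Every active state satisfies

$$\langle e^{\eta|z_1|^2}\rangle\le C,\qquad\langle|z_1|^4\rangle\le C\langle|z_1|^2\rangle\le C'\gamma,\qquad\beta^2\le C\gamma.\tag{9}$$

The four inequalities follow, in order, from Eq. (8), the choice $\Phi(t)=t^2$, the identity $\langle\mathcal Ly_1^2\rangle=0$, and the identity $\langle\mathcal L|z_1|^2\rangle=0$.

## 3. STOCHASTIC BIFURCATION TO SPARSE FIRING

### 3.1 Results

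Additive noise and finite size enter through the combination

$$\varepsilon=\beta+N^{-1/(2-\kappa)}.\tag{10}$$

**Theorem 1.** *Let $0<\kappa<1$, with $a_2$ and $J>0$ otherwise arbitrary. For all large $N$ and all $\beta\in[0,1]$ there is an active state, and every active state satisfies $\gamma\gtrsim\varepsilon^\kappa$.*

Let $u_t=P_tx$ be the mean voltage of the free neuron as a function of its initial point, and let $\|\cdot\|$ be the supremum norm. Our weak-coupling condition involves one neuron only:

$$\|\nabla u_t\|\ \text{decays exponentially, and}\quad J\int_0^\infty\|\nabla u_t\|\,\mathrm dt\le\tfrac14.\tag{W}$$

**Theorem 2.** *Assume $a_2=0$, (W) and $0<\kappa\le3/2$. For large $N$, every active state satisfies*

$$\gamma\le C\varepsilon^\kappa,\qquad\rho\asymp\gamma/N,\qquad|S|\le C/N.\tag{11}$$

*If $\kappa<1$, then for each sufficiently small fixed $r_0>0$, the mean number $n$ of neurons with $|x_i|>r_0$ satisfies*

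$$N\varepsilon^\kappa\lesssim n\le CN\varepsilon^\kappa.\tag{12}$$

We call these neurons *firing*. For $\beta=0$ and $\kappa<1$, under the hypotheses of Theorem 2 and up to logarithmic factors, we obtain

$$\gamma\sim N^{-\kappa/(2-\kappa)},\qquad\rho\sim N^{-2/(2-\kappa)},\qquad n\sim N^\theta,\qquad\theta=\frac{2(1-\kappa)}{2-\kappa}.$$

For $\beta=0$ and $1<\kappa\le3/2$, Eq. (11) gives $n\le N\gamma/r_0^2\to0$. Firing therefore sets in at $\kappa=1$.

**Theorem 3.** *Let $a_2=0$ and $D=d-a_1$.*

*(a) Fix $\omega>0$. At $J=0$, there is a largest $\alpha=\alpha_*$ for which $\Lambda(1)=0$. For $(\alpha,J)$ near $(\alpha_*,0)$, condition (W) holds and $\kappa$ exists and is near 1. If in addition $\alpha>\alpha_*$, then $\kappa<1$ for all sufficiently small $J$.*

*(b) Let $\alpha^2$ range over a compact subinterval of $(8D/5,\,2D)$. There are $J_0,\omega_0>0$ such that (W) holds and $0<\kappa<1$ whenever $J\le J_0$ and $\omega\ge\omega_0$. Moreover,*

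$$\lim_{\omega\to\infty}\kappa=\frac{8(D+J)}{3\alpha^2}-\frac23,\qquad\lim_{\omega\to\infty}\theta=\frac{5\alpha^2-8(D+J)}{4(\alpha^2-D-J)}.\tag{13}$$

Since $\kappa$ is continuous in $\alpha$, every $\theta\in(0,1/2)$ occurs in case (b).

### 3.2 The lower bound

For $\beta=0$, the moment equations are also solved by the rest state. We therefore work with the logarithm of a width $s$ of the cloud of neurons. The width is translation invariant, so it is not affected directly by a common input. In this subsection $0<\kappa<1$ and $p=\kappa+1/\ln N$.

**Lemma 1.** *There is a continuous function $s(\mathbf z)\ge0$ that vanishes exactly when all $z_i$ coincide and is smooth elsewhere. Where $s>0$, there are a center $\zeta\in\mathbb R^2$ and weights $\varphi_i\ge0$ with the following properties.*

*(i) $s\lesssim\sqrt\nu$, $\,|\zeta|\le C\sqrt\nu$, and at least half of the $z_i$ lie within $s$ of $\zeta$.*

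*(ii) $N^{-1}\sum_i\varphi_i\le1$ and $\varphi_i\le C(m_i/s)^p$, where $m_i=|z_i|+|\zeta|$.*

*(iii) $\mathcal L\ln s\ge c/\ln N-(\ln N)^CR$, where*

$$R=\frac1N+\frac1{N^2}\sum_i\varphi_i^2+\frac1N\sum_i\varphi_i(m_i+m_i^2).\tag{14}$$

**Lemma 2.** *For each $k>0$ there is $C_k$ such that, for large $N$, every active state has $s\ge(\ln N)^{-C_k}(\sigma+\beta)>0$ with probability at least $1-(\ln N)^{-k}$.*

These are proved in Appendices A and B. By Lemma 1, the width grows unless a few neurons carry much of the weight or the nonlinearity acts. Lemma 2 will exclude the first alternative.

*Proof of Theorem 1.* Fix a smooth convex function $\Theta$ with $\Theta(t)=0$ for $t\le0$ and $\Theta(t)=t-1$ for $t\ge2$. The function $\Theta(\ln s+j)$, extended by zero to $s=0$, is smooth and grows at most linearly. By convexity,

$$\mathcal L\,\Theta(\ln s+j)\ge\Theta'(\ln s+j)\,\big[c/\ln N-(\ln N)^CR\big].$$

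Set $R=0$ where $s=0$. Since $R\le C(1+\max_i|z_i|^2)$, Eq. (9) gives $\langle R^2\rangle\lesssim1$.

Apply Dynkin's formula in an active state, removing the localization by Eq. (8). The right side above then has nonpositive mean. Letting $j\to\infty$ and using Lemma 2, we get $\langle R\rangle\gtrsim\Pr(s>0)\ge1/2$. By the Paley–Zygmund inequality, $R\gtrsim1$ with probability $\gtrsim1$.

Take $k$ large in Lemma 2 and use Eq. (9) again. With probability $\gtrsim1$ we have simultaneously

$$R\gtrsim1,\qquad s\gtrsim\sigma+\beta>0,\qquad\max_i|z_i|^2\le C\ln N .$$

On this event $m_i\lesssim1$ and $m_i\le CN\sigma$, so $\varphi_i\lesssim\min(s^{-p},N^p)$. The first two terms of $R$ are thus $\lesssim N^{p-1}$, which is negligible because $\kappa<1$. The third term and the Cauchy–Schwarz inequality give

$$1\lesssim\frac1N\sum_i\varphi_im_i\le\Big(\frac1N\sum_i\varphi_im_i^2\Big)^{1/2}\lesssim(s^{-p}\nu)^{1/2}.$$

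Hence $\nu\gtrsim s^p\gtrsim(\nu/N)^{p/2}+\beta^p$. Since $\nu>0$, it follows that

$$\nu\gtrsim N^{-p/(2-p)}+\beta^p\asymp\varepsilon^\kappa .$$

The last step uses $p-\kappa=1/\ln N$ and $\varepsilon\ge1/N$. By Eq. (9), $\gamma\ge c\langle\nu\rangle\gtrsim\varepsilon^\kappa$.

For $\beta>0$, active states exist by Sec. 2.3. Fix $N$ and let $\beta\downarrow0$. By Eq. (9), a subsequence converges, together with its second moments, to a stationary law for $\beta=0$. The bound just proved shows that this law is not concentrated at $0$. Removing its atom at $0$ and normalizing gives an active state. ∎

### 3.3 The upper bound

From here to the end of Sec. 3, $a_2=0$.

**Lemma 3.** *If $0<\kappa<2$, there is a function $V\asymp|z|^\kappa+|z|^2$, smooth away from $0$, such that*

$$LV\le-\tfrac14|z|^2,\qquad|\nabla V|\le C(|z|^{\kappa-1}+|z|),\qquad|\nabla^2V|\le C(|z|^{\kappa-2}+|z|^C).$$

*Proof.* On a small punctured disc, $V_\kappa-V_2\asymp|z|^\kappa$ and

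$$L(V_\kappa-V_2)=-\Lambda(2)V_2+O(|z|^{\kappa+2})\le-c|z|^2 .$$

Compose $V_\kappa-V_2$ with a smooth concave nondecreasing function that is the identity near $0$, chosen so that the result is constant near the boundary of the disc. Extend it by that constant. We obtain a bounded $U$, positive away from $0$, with $LU\le0$ there and $LU\le-c|z|^2$ for $0<|z|\le r_1$.

An invariant law of the free neuron therefore gives no mass to $0<|z|<r_1$. By full support, it is concentrated at $0$. The time averages of $P_tU$ thus tend to $0$. As $P_tU$ decreases in $t$, Dini's theorem gives $P_tU\to0$ locally uniformly. With Eq. (5), this yields a time $T$ such that $P_T|z|^2\le\frac12|z|^2$ for all $|z|\ge r_1$. Now take

$$V=AU+\int_0^TP_t|z|^2\,\mathrm dt+\eta|z|^2,$$

with $A$ large and $\eta$ small. The operator $L$ maps the integral to $P_T|z|^2-|z|^2$, which gives the first inequality. The derivative bounds follow from Sec. 2.2. ∎

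*Proof of Theorem 2.*

**Global fluctuation.** Apply Itô's formula to $u_{t-r}(z_i(r))$ and average over $i$:

$$X(t)=\frac1N\sum_iu_t(z_i(0))+\frac1N\sum_i\int_0^t\partial_xu_{t-r}(z_i)\,(h_i\,\mathrm dr+\alpha x_i\,\mathrm dW_i+\beta\,\mathrm dB_i).\tag{15}$$

As $t\to\infty$, the first term vanishes in $L^2$. The variance of the stochastic integrals tends to

$$m^2=\frac1N\int_0^\infty\big\langle(\alpha^2x_1^2+\beta^2)(\partial_xu_t(z_1))^2\big\rangle\,\mathrm dt .$$

Since $\langle h_i^2\rangle^{1/2}\le2J(\sqrt\rho+\sqrt\gamma/N)$, condition (W) gives

$$|\sqrt\rho-m|\le\tfrac12(\sqrt\rho+\sqrt\gamma/N).$$

By Eq. (9), $m^2\le C\gamma/N$, and at least half of $\gamma$ comes from a fixed disc. On that disc $\partial_xu_t\ge1/2$ for small $t$, so also $m^2\ge c\gamma/N$. This proves $\rho\asymp\gamma/N$ and $|S|\le C/N$. It also gives $\langle h_1^2\rangle\le C\gamma/N$.

**Local fluctuation.** Put $H^2=\gamma/N+\beta^2\le C$. Multiply $V$ by a smooth function of $|z|/H$ that is $0$ for $|z|\le H$ and $1$ for $|z|\ge2H$. The product $V^H$ satisfies $LV^H\le-\frac14|z|^2+CH^\kappa$. Stationarity gives

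$$\tfrac14\langle|z_1|^2\rangle\le CH^\kappa+\langle|h_1||\nabla V^H|\rangle+\beta^2\langle|\nabla^2V^H|\rangle.\tag{16}$$

The last term is at most $CH^\kappa$. We claim that

$$\langle|\nabla V^H|^2\rangle\le CH^{2\kappa-2}+C\langle|z_1|^2\rangle.\tag{17}$$

For $\kappa\le1$ this follows pointwise from Lemma 3. For $1<\kappa\le3/2$, put $q=2\kappa-2$, so that $q\le1$ and $\Lambda(q)<0$. Truncating $V_q$ as in Lemma 3 gives a function $U_q$, constant outside a disc, with $LU_q\le-c|z|^q1_{|z|\le r_1}$. The cutoff argument applied to $U_q$ yields $\langle|z_1|^q1_{|z_1|\le r_1}\rangle\le CH^q$. This implies Eq. (17).

Equations (16) and (17), with $\langle h_1^2\rangle\le CH^2$, give

$$\gamma\le CH^\kappa\le C(\gamma/N)^{\kappa/2}+C\beta^\kappa .$$

Hence $\gamma\le C\varepsilon^\kappa$.

**Number of firing neurons.** The upper bound in Eq. (12) is Chebyshev's inequality. For the lower bound, recall that $V_2$ is a positive quadratic form and $\Lambda(2)>0$. Thus

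$$0=\langle\mathcal LV_2(z_1)\rangle\ge c\langle|z_1|^2\rangle-C\langle(|x_1|^3+|h_1|)\,|z_1|\rangle .$$

As $\langle h_1^2\rangle\le C\gamma/N$, this gives $\gamma\le C\langle x_1^6\rangle$. By Eq. (9),

$$\langle x_1^6\rangle\le r_0^4\gamma+C(\ln N)^3\,n/N+N^{-5}.$$

For small $r_0$ the first term is absorbed, and Theorem 1 gives $n\gtrsim N\varepsilon^\kappa$. ∎

### 3.4 The weak-coupling condition

For $\kappa<1$, tangent vectors at the origin grow in mean absolute value. The decay in (W) must therefore come from cancellation between signs, and we use the fact that $P_t$ preserves odd functions. Put $\|g\|_0=\sup|g(z)|/|z|$. Appendix C proves the following.

**Lemma 4.** *For Lipschitz $g\in\mathcal C$ with $g(0)=0$,*

$$\|\nabla P_1g\|\le e^{-d/2}\|\nabla g\|+C\|g\|_0.\tag{18}$$

*The constant is uniform for $0\le J\le1$, $\alpha$ in a compact subset of $(0,\infty)$, and $\omega$ bounded away from $0$.*

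*Proof of Theorem 3.* Let $e_j$ be the supremum of $\|P_jg\|_0$ over odd $g\in\mathcal C$ with $\|\nabla g\|\le1$. We show below that, for each integer $j\ge0$,

$$\limsup e_j\le Ce^{-cj}.\tag{19}$$

The limit is $(\alpha,J)\to(\alpha_*,0)$ in case (a). In case (b) it is $\omega\to\infty$, uniformly in $\alpha$ and $J\le1$.

Granting this, iterate Eq. (18). For odd $g$,

$$\|\nabla P_kg\|\le\Big(e^{-kd/2}+C\sum_{j<k}e^{-(k-1-j)d/2}e_j\Big)\|\nabla g\|.$$

For a suitable fixed $k$, the bracket is at most $1/2$ near the limit. Hence $\|\nabla u_t\|\le Ce^{-ct}$ with uniform constants, and (W) holds for small $J$.

**Case (a).** Let $J=0$. For $\alpha^2<-a_1$ we have $L_0|z|^2\le-c|z|^2$, so $\Lambda(1)<0$. For $\alpha^2>2D$, the equation for the mean has positive trace $a-d$, so $\Lambda(1)>0$. Thus $\alpha_*$ exists, and the assertions about $\kappa$ follow by continuity.

Now work at $(\alpha_*,0)$, where $\kappa=1$. By Lemma 3, the function $\tilde V=\sqrt{1+V}-1$ satisfies $\tilde V\asymp|z|$ and $L\tilde V\le-c|z|^2/(1+|z|)$. Hence $P_1\tilde V\le\tilde V$ everywhere, and $P_1\tilde V\le(1-c)\tilde V$ outside some disc $|z|\le r_2$. Define

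$$\|g\|_*=\max\big(\|g/\tilde V\|,\ \|\nabla g\|/A\big).$$

Let $g$ be odd with $\|g\|_*\le1$. For a large fixed $A$, Lemma 4 gives $\|\nabla P_1g\|/A\le1-c$.

Take $0<|z|\le r_2$. Being odd, $g$ vanishes at some $z'$ with $|z'|=|z|$. Thus $|g|\le\tilde V-c|z|$ on a disc of radius $c|z|$ about $z'$. The neuron started at $z$ lands in that disc at time 1 with probability at least $c$. To see this, rescale by $|z|$, which replaces $a_3$ by $a_3|z|^2\in[a_3r_2^2,0]$. The probability is positive by full support, and is lower semicontinuous on a compact set of data.

It follows that $|P_1g|\le(1-c)\tilde V$ everywhere, so $\|P_1g\|_*\le1-c$. Therefore $e_j\le Ce^{-cj}$ at $(\alpha_*,0)$. Since $f$ is decreasing, Gronwall's inequality shows that changing the parameters moves $z(j)$ by at most $C_j(|\alpha-\alpha_*|+J)|z(0)|$ in $L^2$. This proves Eq. (19).

**Case (b).** In a frame rotating with angular velocity $\omega$, the coefficients are rapidly periodic in time. By the averaging theorem [10], localized with Eq. (5), the process converges in law on bounded time intervals to the diffusion with time-averaged generator. The convergence is uniform for initial points and parameters in compact sets. In polar coordinates $(r,\phi)$ the limit is

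$$\mathrm d\ln r=(\lambda_0+\tfrac38a_3r^2)\,\mathrm dt+\sqrt{3/8}\,\alpha\,\mathrm dW',\qquad \mathrm d\phi=\sqrt{1/8}\,\alpha\,\mathrm dW'',$$

where $W',W''$ are independent and $\lambda_0=\alpha^2/8-(D+J)/2$. Taking $a_3=0$ and using Eq. (7), we get $\Lambda(p)\to\lambda_0p+3\alpha^2p^2/16$. This proves Eq. (13) and the assertion about $\kappa$.

In the limit, $\langle r(t)\rangle\le r(0)e^{(\lambda_0+3\alpha^2/16)t}$. The angle is independent of $r$, and its law is within $Ce^{-\alpha^2t/16}$ of the uniform law in total variation. For odd $g$ with $\|\nabla g\|\le1$, it follows that

$$|\langle g(z(j))\rangle|\le C|z(0)|\,e^{(\alpha^2-2D-2J)j/4}.$$

The exponent is negative. Rescaling as in case (a), we obtain the bound in Eq. (19) on $0<|z|\le e^{dj}$. The convergence is uniform in $g$ because second moments are bounded. For $|z|>e^{dj}$, Eq. (5) gives directly $|P_jg(z)|\le e^{-dj}|z|+C\le C'e^{-dj}|z|$. ∎

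## 4. DISCUSSION

Under the hypotheses of Theorem 2 with $\kappa<1$, finite size acts on each neuron like an additive noise of strength $N^{-1/(2-\kappa)}$. This gives a precise form to the observation of Ref. [3] that multiplicative noise has its own size dependence. The central-limit relation $\rho\asymp\gamma/N$ survives, and the anomaly lies in $\gamma$ itself. For $\beta=0$ we have $\gamma\to0$, so the $N=\infty$ limit sees only the rest state.

The AMM equations are polynomial in the moments and rational in $N$. Their isolated equilibria are therefore semialgebraic functions of $N$, and each component is eventually zero or asymptotic to a multiple of a rational power of $N$. No such equilibrium can reproduce our law when $\kappa$ is irrational. The same holds for every finite polynomial closure with coefficients rational in $N$.

For a fixed system, the use of $V_p$ and of the zero of $\Lambda$ to describe behavior near an invariant set is due to Baxendale and Stroock [9] and Baxendale [11]. Anomalous powers of an *external* additive noise were derived for random multiplicative processes by Nakao [4], and for globally coupled populations by Teramae and Kuramoto [5]. Our term $\beta^\kappa$ is of that kind. The new term comes from noise that the firing neurons generate themselves, and it persists at $\beta=0$.

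Takeuchi *et al.* [12] argued that the largest Lyapunov exponent of a large globally coupled system exceeds that of one unit by half a diffusion coefficient. Their value is $\Lambda(1)$ in a Gaussian approximation; see also Ref. [13]. The location $\kappa=1$ of the onset is thus anticipated by linear theory. That theory does not determine the nonlinear stationary state beyond the onset, which is our subject.

The numerical values in Ref. [3] have $a_2=0.55$. Theorem 1 applies to them for $\alpha$ slightly above $\alpha_*$ and small $J$, but Theorem 2 does not. For $a_2\ne0$, firing neurons should contribute coherently to $X$, and we expect a positive fraction to fire generically. We have not proved this.

## 5. CONCLUSION

For large FN ensembles without input and with $0<\kappa<1$, we have shown the following, up to logarithmic factors.

(a) For any cubic and any positive coupling, active states exist and have mean-square voltage at least $(\beta+N^{-1/(2-\kappa)})^\kappa$.

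(b) For an odd cubic under condition (W), this order is exact. Without additive noise, $N^{2(1-\kappa)/(2-\kappa)}$ neurons fire on average, and the synchronization ratio is $O(1/N)$.

The bounds hold for every active state. Uniqueness of that state and removal of the logarithmic factors remain open.

## Appendix A: Proof of Lemma 1

**A subsolution.** Take $\Theta$ as in Sec. 3.2, and put $Y=V_p-V_{\kappa/2}$. The function $\Theta(Y)$ vanishes near $0$. Convexity and $t\Theta'(t)\ge\Theta(t)$ give

$$L_0\Theta(Y)\ge\Lambda(p)\Theta(Y)+c\,\Theta'(Y)V_{\kappa/2},\qquad w\cdot\nabla\Theta(Y)\ge p\,\Theta(Y)+c\,\Theta'(Y)V_{\kappa/2}.$$

Let $\chi\ge0$ be a smooth compactly supported cutoff, equal to 1 on a disc outside which $Y\ge\max(2,V_p/2)$. Set $\varphi=\Theta(Y)+\eta\chi V_2$. For small $\eta$, the surplus terms above absorb the cutoff errors. Uniformly in $N$, we get

$$\varphi\asymp\min(|w|^2,|w|^p),\qquad|w||\nabla\varphi|+|w|^2|\nabla^2\varphi|\le C\varphi,\tag{A1}$$

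$$w\cdot\nabla\varphi\ge\kappa\varphi,\qquad L_0\varphi\ge\Lambda(p)\varphi\ge c\varphi/\ln N.\tag{A2}$$

On a fixed disc $|w|\le r$, $\varphi$ is a positive quadratic form. Call its Hessian $Q_0$.

**The width.** We use the construction of S-estimators in robust statistics [14]. Put $\delta=(\ln N)^{-2}$ and

$$\Psi(\mathbf z)=\min_\zeta\frac1N\sum_i\varphi(z_i-\zeta).$$

If the average is below $2\delta$ at some $\zeta$, then all but a fraction $C\delta$ of the $z_i$ lie within $r/4$ of $\zeta$. Any two such centers are thus within $r/2$ of each other. Between them, the Hessian of the average is $Q_0+O(\delta)$. Hence on $\{\Psi<2\delta\}$ the minimizer is unique and smooth.

By Eq. (A2), $\Psi(t\mathbf z)\ge t^\kappa\Psi(\mathbf z)$ for $t\ge1$. Unless all $z_i$ coincide, the equation $\Psi(\mathbf z/s)=\delta$ therefore defines a unique smooth $s>0$. Let $\zeta/s$ be the corresponding minimizer, and put

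$$w_i=(z_i-\zeta)/s,\qquad\varphi_i=\varphi(w_i).$$

Property (ii) is immediate. Trying the center $0$ gives $\delta s^2\le C\nu$. With translation invariance, this also gives continuity at $s=0$. At least half of the $\varphi_i$ are at most $2\delta$, and for these $|z_i-\zeta|\le C\sqrt\delta\,s$. This proves (i).

**Derivatives.** Let $\ell=\ln s$, and let a subscript $i$ on $\ell$, $\Psi$ or $\mathcal A$ denote $\partial/\partial x_i$. Apart from the nonlinear drift, the calculation is scale invariant if $\beta$ is replaced by $\beta/s$. We may thus assume $s=1$ and allow any $\beta\ge0$. Define

$$\mathcal A=\mathbf z\cdot\nabla\Psi=\frac1N\sum_iw_i\cdot\nabla\varphi(w_i)\asymp\delta .$$

Differentiating $\sum_i\nabla\varphi(z_i-\zeta)=0$ at fixed scale gives $|\partial\zeta/\partial z_i|\le C/[N(1+|w_i|)]$. Put $t_i=(1+\varphi_i)/[N(1+|w_i|)]$, which is at most $C/N$. By Eq. (A1),

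$$\nabla_{z_i}\ell=\frac{\nabla\varphi(w_i)}{N\mathcal A},\qquad|\ell_i|\lesssim t_i,\qquad|\nabla_{z_i}\mathcal A|\le Ct_i,\qquad\Psi_{ii}=\frac{\varphi_{xx}(w_i)}N+O(t_i^2).$$

Translation invariance gives $\mathbf z\cdot\nabla\mathcal A=\sum_iw_i\cdot\nabla_{z_i}\mathcal A=O(1)$. Differentiating $\Psi(e^{-\ell}\mathbf z)=\delta$ twice yields

$$\mathcal A\ell_{ii}=\Psi_{ii}-2\ell_i\mathcal A_i+\ell_i^2\,\mathbf z\cdot\nabla\mathcal A,\qquad\text{so}\qquad\Big|\mathcal A\ell_{ii}-\frac{\varphi_{xx}(w_i)}N\Big|\lesssim t_i^2.\tag{A3}$$

**Linear drift and noise.** Write $x_i=\zeta_1+w_{i1}$. By translation invariance, $z_i$ may be replaced by $w_i$ in the linear drift of Eq. (4). This drift and the noises contribute to $\mathcal A\,\mathcal L\ell$ the amount

$$\frac1N\sum_i\Big[L_0\varphi(w_i)+\frac{\alpha^2\zeta_1^2+\beta^2}2\varphi_{xx}(w_i)+\alpha^2\zeta_1w_{i1}\varphi_{xx}(w_i)\Big].\tag{A4}$$

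By Eq. (A3), the error in this expression is $\lesssim(1+\zeta_1^2+\beta^2)/N+N^{-2}\sum_i\varphi_i^2$.

The average of $\varphi_{xx}(w_i)$ is at least $c$. For the cross term, consider the vector

$$w\,\varphi_{xx}(w)-\varphi_{xx}(0)\,Q_0^{-1}\nabla\varphi(w).$$

It is bounded and vanishes for $|w|\le r$. Since $\sum_i\nabla\varphi(w_i)=0$, the average of $w_{i1}\varphi_{xx}(w_i)$ is $O(\delta)$. Hence Eq. (A4) is at least

$$\frac{c\delta}{\ln N}+c(\zeta_1^2+\beta^2)-C\delta|\zeta_1|\ \ge\ \frac{c'\delta}{\ln N}+c'(\zeta_1^2+\beta^2).$$

The last term absorbs the part of the error containing $\zeta_1$ and $\beta$.

**Remaining drifts.** Return to general $s$. We have $\sum_i\ell_i=0$ and $|\ell_i||x_i-\zeta_1|\le C\varphi_i/(N\delta)$. Therefore

$$\Big|\sum_ih_i\ell_i\Big|=\frac J{N-1}\Big|\sum_i(x_i-\zeta_1)\ell_i\Big|\le\frac CN,$$

$$\Big|\sum_if(x_i)\ell_i\Big|=\Big|\sum_i[f(x_i)-f(\zeta_1)]\ell_i\Big|\lesssim\frac1N\sum_i\varphi_i(m_i+m_i^2).$$

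Adding the contributions proves (iii). ∎

## Appendix B: Proof of Lemma 2

Run the stationary process for a time $\Delta=1/\ln N$, and put $\sigma_0=\sigma(0)+\beta>0$. Let $\mathcal G$ be the event that, for all $i$ and $t\le\Delta$,

$$|z_i(t)|^2\le C\ln N,\qquad|W_i(t)|\le C,\qquad\Big|\int_0^te^{-\alpha W_i}\mathrm dB_i\Big|\le C .$$

Equation (8), the supermartingale maximal inequality and Gaussian tail bounds give $\Pr(\mathcal G^c)\le N^{-10}$ for suitable constants.

**Pathwise bounds.** On $\mathcal G$, Gronwall's inequality for the variables $(e^{-\alpha W_i}x_i,y_i)$ gives

$$\sigma(\Delta)+\beta\le C\sigma_0.\tag{B1}$$

Let $I=\int_0^{\Delta/2}|\mathbf x|\,\mathrm dt$. For $t\le\Delta/2$ we have $|\mathbf y(t)-e^{-dt}\mathbf y(0)|\le\omega I$. Hence

$$e^{-\alpha W_i(t)}x_i(t)=x_i(0)-\omega y_i(0)\int_0^te^{-\alpha W_i(r)-dr}\,\mathrm dr+\epsilon_i(t),$$

where $|\boldsymbol\epsilon(t)|\lesssim I+\beta\sqrt N$. Choose times in $[0,\Delta/6]$ and $[\Delta/3,\Delta/2]$ at which $|\mathbf x|\le6I/\Delta$. Subtracting the two identities bounds $\mathbf y(0)$, and then $\mathbf x(0)$. We obtain $|\mathbf z(0)|\lesssim I+\beta\sqrt N$, so

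$$I\gtrsim N\sigma_0\quad\text{on }\mathcal G\cap\{\sigma(0)>\beta\}.\tag{B2}$$

**Shifts of the noise.** Let $\mathbf v(t)\in\mathbb R^N$ be adapted, with $|\mathbf v|\le1$. Let $\mathcal D$ be the derivative under the shift of $(W_j)$, or of $(B_j)$, by $\int\mathbf v\,\mathrm dt$. The solution is Malliavin differentiable [15]. The derivative $\xi_j=\mathcal Dx_j$ solves the linearized equation with forcing $k_j=\alpha x_jv_j$, or $k_j=\beta v_j$:

$$\xi_j(t)=\int_0^tE_j(t,r)\Big[k_j+\frac J{N-1}\sum_{l\ne j}\xi_l-\omega\,\mathcal Dy_j\Big]\mathrm dr .$$

Here $E_j(t,r)=\exp[\alpha(W_j(t)-W_j(r))+\int_r^t(F'(x_j)-J)]$, which is $\asymp1$ on $\mathcal G$. If all $k_j\ge0$, then on $\mathcal G$, for $t\le\Delta$,

$$\xi_j(t)\asymp K_j(t):=\int_0^tk_j\,\mathrm dr+\frac1N\int_0^t(t-r)\sum_lk_l\,\mathrm dr.\tag{B3}$$

To prove this, first drop $\mathcal Dy_j$. All terms are then nonnegative. Two Picard iterations give the lower bound, and Gronwall's inequality for $\sum_j\xi_j$ gives the upper bound.

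Now restore $\mathcal Dy_j$ by iteration. If $|\xi_j|\le AK_j$ for all $j$, the recovery variable supplies a forcing at most $CA\Delta K_j$. Its effect is at most $CA\Delta^2K_j$, because $K_j$ is nondecreasing and $N^{-1}\sum_l\int_0^tK_l\le2K_j(t)$. The corrections sum to $O(\Delta^2)K_j$, which proves Eq. (B3).

**Integration by parts.** Let $Z$ be $x_1(t)$ or $x_1(t)-x_2(t)$, and suppose $\mathcal DZ\ge0$ on $\mathcal G$. Put $u=(\ln N)^{-C'}\sigma_0$ for any fixed $C'$. Choose a smooth $\chi$ with $|\chi|\le2$, $\,0\le\chi'\le1$, and $\chi'=1$ on $[-1,1]$. Gaussian integration by parts, conditionally on $\mathbf z(0)$, gives

$$\big\langle\chi'(Z/u)\,\mathcal DZ/u\big\rangle=\Big\langle\chi(Z/u)\int_0^\Delta\mathbf v\cdot\mathrm d\mathbf W\Big\rangle\le2,$$

and likewise with $\mathbf B$. Since $F'$ is bounded above, the conditional $L^2$ norm of $\mathcal DZ$ is at most $CN\sigma_0$. Thus $\mathcal G^c$ contributes $o(1)$ to the left side. For every $M>0$, it follows that

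$$\Pr(\mathcal G,\ |Z|\le u,\ \mathcal DZ\ge Mu)\le3/M.\tag{B4}$$

Take $M=(\ln N)^{k+1}$, and call an event *exceptional* if its probability is $O(1/M)$. By Eq. (B4), a bound $\mathcal DZ\gtrsim\sigma_0$ implies $|Z|\gtrsim\sigma_0$ outside an exceptional event.

**Separation of two neurons.** If only neuron 1 is forced, Eq. (B3) gives

$$\xi_1(\Delta)-\xi_2(\Delta)\ge c\int_0^\Delta k_1\,\mathrm dt.\tag{B5}$$

On $\{\sigma(0)\le\beta\}$, shift $B_1$ with $v_1=1$. The right side of Eq. (B5) is then $\gtrsim\sigma_0$.

On $\{\sigma(0)>\beta\}$, first shift $\mathbf W$ with $\mathbf v=\mathbf x/|\mathbf x|$, taken as zero when $\mathbf x=0$. Equations (B2) and (B3) give $\xi_1(t)\gtrsim\sigma_0$ for $t\in[3\Delta/4,\Delta]$. By Eq. (B4), Fubini's theorem and Markov's inequality, $\int_0^\Delta|x_1|\,\mathrm dt\gtrsim\sigma_0$ outside an exceptional event. Next shift only $W_1$, with $v_1=\operatorname{sgn}x_1$. The right side of Eq. (B5) is again $\gtrsim\sigma_0$.

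In both cases, Eq. (B4) gives $|x_1(\Delta)-x_2(\Delta)|\gtrsim\sigma_0$ outside an exceptional event. By permutation symmetry and Markov's inequality, the same bound holds for more than four fifths of all pairs, outside an exceptional event. By Lemma 1(i), at least one fifth of all pairs are within $2s$ of each other. Hence $s(\Delta)\gtrsim\sigma_0$. Equation (B1) and stationarity finish the proof. ∎

## Appendix C: Proof of Lemma 4

We damp the tangent vector by shifting the noise, following the method of Hairer and Mattingly [16]. Start the free neuron at $z\ne0$. For a constant $\lambda$ to be chosen, put $q=(3|a_3|+\lambda/|z|^2)x^2$. With $|w(0)|=1$ and $M(0)=0$, let

$$\mathrm dw_1=[(a-q)w_1-\omega w_2]\,\mathrm dt+\alpha w_1\,\mathrm dW,\qquad\dot w_2=\omega w_1-dw_2,\qquad\mathrm dM=\frac{\lambda xw_1}{\alpha|z|^2}\,\mathrm dW .$$

The drift of $|w|^2$ is at most $C|w|^2$. The drift of $|z|^2M^2$ is at most $C|z|^2M^2+C\lambda^2|w|^2$. At stopping times up to 1, both quantities thus have means bounded by a constant $C_\lambda$, uniformly in the initial point.

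Put $g_t=P_{1-t}g$. The drift of $\nabla g_t(z)\cdot w$ is $-\lambda x^2|z|^{-2}w_1\partial_xg_t$. It is cancelled by the covariation of $g_t(z)$ and $M$. So $\nabla g_t(z)\cdot w+g_t(z)M$ is a local martingale, and the bounds above make it a martingale. Therefore

$$|\nabla P_1g(z)\cdot w(0)|\le\|\nabla g\|\,\langle|w(1)|\rangle+C_\lambda\|g\|_0.\tag{C1}$$

Let $Q=|a|+\alpha^2+d$, and let $\tau(t)$ be the time spent in $\{q<Q\}$ up to $t$. By Itô's formula, $|w|^2e^{2dt-2Q\tau(t)}$ is a supermartingale. Hence

$$\langle|w(1)|\rangle\le e^{-d}\langle e^{2Q\tau(1)}\rangle^{1/2}.\tag{C2}$$

It suffices to show that $\tau(1)\le C_A/\sqrt\lambda$ on $\{\sup_{t\le1}|W|\le A\}$ for large $\lambda$. Indeed, taking first $A$ and then $\lambda$ large makes Eq. (C2) at most $e^{-d/2}$. From now on constants may depend on $A$.

The variable $\tilde x=e^{-\alpha W}x$ satisfies

$$\dot{\tilde x}=(a_1-J+a_3x^2)\tilde x-\omega e^{-\alpha W}y .$$

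Thus $|(\tilde x,y)|$ grows at rate at most $C\omega$. After a zero of $x$, it takes time at least $c/\omega$ for $y$ to vanish. Between two zeros of $y$ there is a zero of $x$, by Rolle's theorem applied to $e^{dt}y$. So $y$ has at most $C\omega$ zeros in $[0,1]$.

Between these zeros, put $\psi=\tilde x\sqrt{\lambda+y^2}/y$. If $q<Q$ and $\lambda\ge2Q$, then $x^2\le Q/(3|a_3|)$ and $\lambda x^2\le2Qy^2$. Hence $|\psi|\le K$, with $K$ independent of $\lambda$.

On $\{|\psi|\le K\}$, both $x$ and $x/y$ are bounded. For large $\lambda$ we therefore have

$$\dot\psi=\Big(a_1-J+a_3x^2-\frac\lambda{\lambda+y^2}\,\frac{\dot y}y\Big)\psi-\omega e^{-\alpha W}\sqrt{\lambda+y^2}\le-c\,\omega\sqrt\lambda .$$

On each interval where $y\ne0$, $\psi$ thus crosses $[-K,K]$ at most once, in time at most $C/(\omega\sqrt\lambda)$. Summing over the intervals gives $\tau(1)\le C/\sqrt\lambda$. ∎
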